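# Hidden Dissent in Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the herding model of Smith and Sørensen (2000), bounded private signals keep society from learning the state, whether types are hidden or public. This paper asks what the same history teaches an auditor who is shown the types afterwards. With any positive amount of noise, it can teach her everything.

For two states and bounded log-concave signals we give an integral test, which is sharp when different types' deviations cannot offset one another. If the integral diverges, no herd forms and the auditor learns the state. This happens almost surely when everyone has two such signals, or when tastes have a bounded density. With one rational type, two actions, private beliefs uniform on a small ball, and a generic non-cascade prior, she learns if and only if there are at least four states. With one rational type and Gaussian signals, noise raises the growth of her log-odds from order $\sqrt{\log n}$ to $n^{1/2+o(1)}$.

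## 1. INTRODUCTION

Picture an endless line of people, each deciding once whether to back a venture of unknown quality. Each has a private signal of limited strength, and sees what everyone before him did. A few choose for reasons unrelated to quality, and nobody can tell who they are. Years later, an auditor is handed the list of choices, together with a second list saying who was who. She sees no signals and no realized payoffs. Can she tell whether the venture was any good?

The theory of Smith and Sørensen (2000) (hereafter SS) suggests not. Building on Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), they show that bounded private beliefs make public learning incomplete. This is so when types are public, and also when they are hidden. Their 'crazy' types, who choose blindly, leave the cascade beliefs unchanged. In their example with bounded signals, rational individuals eventually herd despite the noise, and so the auditor is left in doubt like everyone else.

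Now give each person in that example two independent signals instead of one. Private beliefs are still bounded, and public learning is still incomplete. But the auditor learns the state with probability one, however rare the crazy types are. Remove them altogether, and she is back in doubt.

The reason is that noise hides dissent. Without noise, one contrary action overturns the public belief, so beliefs converge only if dissent stops. With noise, a contrary action is mostly attributed to a crazy type. If a rational individual dissents with a small chance $\delta$, his action gives the public information of order $\delta^2$. It gives information of order $\delta$ to someone who knows that he is rational. Convergence of public beliefs then forces $\sum\delta_n^2<\infty$, but leaves room for $\sum\delta_n=\infty$. As the chances $\delta_n$ are set in equilibrium, the question is whether this room is used.

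Theorem 1 answers it for two states, under a no-overshooting condition that log-concave signals satisfy. Let $G(x)$ be the chance of dissent when the public belief is at distance $x$ from the cascade belief to which it converges. If

$$\int_0 \frac{x}{G(x)}\,dx=\infty, \tag{1}$$

then dissent never ends, and the auditor learns the state. If the integral is finite, and the dissents of different types cannot offset one another, then a herd forms and she does not learn. In particular, $G(x)=O(x^2)$ suffices for learning. That bound holds whenever signals and tastes both have bounded densities. In such a population, publishing the types once, at a late date, starts a correct cascade with probability near one. Publishing them as they arrive does not.

We then measure how fast the hidden evidence grows. With bounded beliefs and power tails, its growth exponent approaches $1/2$ as the tails thin (Theorem 2). With one rational type and unbounded beliefs, the exponent is exactly $1/2$ for a class of signals that includes the Gaussian (Theorem 3).

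With more states, geometry supplies the thin tails. Suppose that private beliefs fill a smooth, positively curved body in the simplex on $S$ states. Dissenters then come from a cap of volume $x^{S/2}$, and four states is the critical number. Theorem 4 proves this at regular limit beliefs. Theorem 5 gives a model in which the conclusion holds with probability one.

The closest earlier result is Theorem 5(a) of SS. It obtains herds despite noise when the belief distributions have $C^1$ tails with positive density at the edges. Their argument sums the chances of dissent and applies the Borel–Cantelli lemma, and we start from the same sum. We determine when it diverges, and show that the history then contains the state.

Section 2 sets up the model, and Section 3 gives examples. Section 4 treats two states, and Section 5 treats many. Section 6 discusses extensions and other related work. The martingale theory and longer proofs are in the appendices.

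## 2. THE FRAMEWORK

### 2.1 The Model

**States and Signals.** Until Section 5, the state is $s\in\{H,L\}$, with prior chance $q_0\in(0,1)$ of $H$. Individuals $n=1,2,\ldots$ act in turn. Their signals are i.i.d. given the state. We identify a signal with its log-likelihood ratio $z$, so that its atomless distributions satisfy $dF^H/dF^L=e^z$. The support has infimum $\underline z<0$ and supremum $\bar z>0$. Private beliefs are *bounded* if both are finite, and *unbounded* if neither is. The signal is *log-concave* if $z$ has a log-concave density in one state, and hence in both.

**Types and Actions.** There are finitely many actions. For each action $m$, a crazy type who always takes $m$ arrives with chance $\kappa_m>0$. This is the *noise*. With the remaining chance $\kappa>0$, the individual is rational, and his type $t$ is drawn from a distribution $\lambda$, not necessarily finitely supported. Types are i.i.d., and independent of the state and signals.

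Type $t$ maximizes his expected payoff $u^s_t(m)$, breaking ties by a fixed order. So he takes each action on an interval of posterior log-odds. Call the finite endpoints of these intervals his *thresholds*. We assume that all thresholds lie in one bounded set.

**Two Observers.** Individuals see past actions but not past types. The *public belief* $q_n$ is the chance of $H$ given the first $n$ actions. Facing public belief $q$, with log-odds $y$, a rational individual has posterior log-odds $y+z$.

The *auditor* sees past actions and past types, and influences nobody. She *learns the state* if her posterior on the true state tends to one. She *remains in doubt* if her limit posterior has full support. Let $\Lambda_n$ be the likelihood ratio of her first $n$ observations, for a false state against the true one. Her *evidence* is $-\log\Lambda_n$.

We write $a\asymp b$ if $a/b$ is eventually between two positive constants. The letters $c,C$ denote positive constants that may vary from line to line.

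### 2.2 Cascades and Dissent

Assume bounded private beliefs. At a *cascade belief*, almost every rational type $t$ takes some action $a(t)$ with probability one. Equivalently, almost no type has a threshold in $(y+\underline z,y+\bar z)$. Cascade beliefs form a closed set that contains all beliefs near 0 and 1. We assume throughout that the prior is not one of them. Let $\underline q<q_0<\bar q$ be the nearest cascade beliefs, and call them the *ends*.

Fix an end $\hat q$, with log-odds $\hat y$ and cascade actions $a(t)$. A rational individual *dissents* if he does not take $a(t)$. Let $\delta^s(q)$ be his chance of doing so in state $s$, and let $D_n$ count the dissenters among the first $n$ individuals. A *herd* forms if $q_n$ tends to a cascade belief from which only finitely many dissent.

By symmetry, we give all formulas for $\hat q=\bar q$. Let $\theta(t)\ge-\infty$ be the lower endpoint of the interval on which $t$ takes $a(t)$. Then $\theta(t)\le\hat y+\underline z$. At $y<\hat y$, type $t$ dissents when $y+z<\theta(t)$. Thus

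$$\delta^s(q)=\Pr{}^s\Big(\,[z-\underline z]+[\hat y+\underline z-\theta(t)]<\hat y-y\Big). \tag{2}$$

The two bracketed terms are independent and nonnegative. So near the end, a dissenter needs both an extreme signal and an extreme taste. In particular,

$$\delta^L(q)/\delta^H(q)\to e^{-\underline z}\ne1\qquad\text{as } q\uparrow\hat q. \tag{3}$$

The *dissent function* is $G(x)=\delta^H(\hat q-x)$, for $0<x<\bar q-\underline q$. It is positive and nondecreasing. Note that $\hat y-y\asymp x$ as $x\to0$.

Call an end *one-way* if the actions can be ranked so that, near it, every dissenter moves down the ranking. This rules out offsetting dissents. It holds if all rational types pass through the actions in the same order as their posteriors rise. It also holds for finitely many types with no threshold in common, since only one of them dissents near the end.

### 2.3 Learning Dynamics

Let $E_n$ denote expectation given the first $n$ actions, without conditioning on the state. Then $\langle q_n\rangle$ is a bounded martingale, with a limit $q_\infty$. Whatever holds almost surely under this law also holds almost surely in each state. Put $x_n=\hat q-q_n$. Our two-state results for bounded beliefs use the following *no-overshooting* condition.

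**(N)** From any belief in $(\underline q,\bar q)$, seeing one individual's type and action almost surely leaves the posterior in $[\underline q,\bar q]$.

That log-concavity prevents cascades is known from Herrera and Hörner (2012) and Smith, Sørensen, and Tian (2021). Part (a) below adapts this fact to our setting.

**Lemma 1** *Assume bounded private beliefs.*

*(a) A log-concave signal satisfies (N), and the posterior even stays in $(\underline q,\bar q)$.*

*(b) Under (N), $x_{n+1}\ge(\min_m\kappa_m)\,x_n$. Hence $q_n\in(\underline q,\bar q)$ for all $n$.*

*Proof of (a):* Let $z_0=\theta(t)-y$. A dissent reveals $z<z_0$, and so leaves log-odds at most $\theta(t)<\hat y$. Conformity reveals $z>z_0$, which is uninformative if $z_0\le\underline z$. Otherwise, log-concavity of the survival function makes $z-z_0$, given $z>z_0$, stochastically smaller than $z-\underline z$. It is strictly smaller, as its support is shorter. So the likelihood ratio of conformity is

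$$E^L[e^z\mid z>z_0]<e^{z_0}E^L[e^{z-\underline z}]=e^{z_0-\underline z}.$$

The new log-odds are therefore below $\theta(t)-\underline z\le\hat y$. □

*Proof of (b):* The public belief after action $m$ averages the posteriors that would follow if the type were also seen. The crazy type has weight at least $\kappa_m$ in this average, and contributes $q_n$. □

Let $\psi(m|s,q)$ be the chance of action $m$ in state $s$, and $\psi(m|q)$ its average under $q$. By Bayes' rule, action $m$ moves the public belief by

$$q(1-q)\,\frac{\psi(m|H,q)-\psi(m|L,q)}{\psi(m|q)}. \tag{4}$$

**Lemma 2** *For small $x_n>0$, we have $|x_{n+1}-x_n|\le CG(x_n)$. If the end is one-way, then also $E_n(x_{n+1}-x_n)^2\ge cG(x_n)^2$.*

*Proof:* The denominator of (4) is at least $\kappa_m$. Each $\psi(m|s,q)$ is within $\delta^s(q)$ of its state-independent value at $\hat q$. Given (3), this proves the first bound. For the second, let $\rho(m)$ be the rank of $m$. Then

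$$\sum_m\rho(m)\,[\psi(m|H,q)-\psi(m|L,q)]=\kappa\,E^H\big[(\rho(a(t))-\rho(m))(e^{-z}-1)\big]\ge c\,\delta^H(q),$$

where $m$ in the expectation is the rational choice. So some action moves the belief by at least $cG(x_n)$, and it has chance at least $\min_m\kappa_m$. ◇

The next lemma links dissent to the auditor's evidence. It holds for any finite number of states, and is proved in Appendix A.

**Lemma 3** *Assume that signals have bounded likelihood ratios. Let $s$ be the true state and $s'$ a false one. Let $\chi_n$ be the mean of $(\Lambda_{n+1}/\Lambda_n-1)^2$, given $s$ and the auditor's first $n$ observations. Almost surely:*

*(a) If $\sum\chi_n<\infty$, then $\Lambda_\infty>0$. Otherwise, $-\log\Lambda_n\asymp\sum_{i<n}\chi_i$.*

*(b) Suppose that $\delta^{s'}(q_n)/\delta^s(q_n)$ is eventually well defined and bounded away from 1. If $\sum\delta^s(q_n)<\infty$, then $D_\infty<\infty$ and $\Lambda_\infty>0$. Otherwise,*

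$$D_n\asymp-\log\Lambda_n\asymp\textstyle\sum_{i<n}\delta^s(q_i)\to\infty .$$

## 3. EXAMPLES

We use the bounded example of SS (§3.1), with noise and a flat prior. Investing pays $u$ in state $H$ and $-1$ in state $L$, while declining pays zero. A signal $\sigma\in(0,1)$ is uniform in state $H$, and has density $3/2-\sigma$ in state $L$. In state $H$, its log-likelihood ratio has density $e^{-z}$ on $[\log\frac23,\log2]$. So it is log-concave.

**A. One Signal.** Let $u=1$. The public belief stays in $(1/3,3/5)$, and $G(x)\asymp x$ at both ends. The integral in (1) is finite. A herd forms, and the auditor remains in doubt.

**B. Two Signals.** Give everyone two conditionally independent draws of $\sigma$. Convolution preserves log-concavity, and the public belief stays in $(1/5,9/13)$. Near an end, a dissenter needs both draws to be extreme, so $G(x)\asymp x^2$. The integral diverges, and the auditor learns the state. Her evidence grows like $\log n$. With three draws it grows like $n^{1/4+o(1)}$.

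**C. Dispersed Stakes.** Return to one draw, but let $\log u$ be uniform on $[-\eta,\eta]$. By (2), $G(x)\asymp x^2$ for every $\eta>0$. An arbitrarily slight dispersion of tastes thus removes the herd of Example A, and the auditor learns.

Here is a heuristic for the test. At distance $x$ from an end, the belief takes fair steps of size about $G(x)$. It needs about $x^2/G(x)^2$ periods to halve or double that distance. Meanwhile about $x^2/G(x)$ people dissent. Summing over $x=2^{-j}$ gives the integral in (1). Appendix B proves that this count is decisive on almost every path, with no regularity of $G$ beyond monotonicity.

## 4. LONG RUN LEARNING BY THE AUDITOR

### 4.1 An Integral Test

**Theorem 1** *Assume two states, noise, bounded private beliefs, and (N). Let $\hat q$ be an end, with dissent function $G$. Almost surely:*

*(a) If $q_\infty\in(\underline q,\bar q)$, then the auditor learns the state.*

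*(b) If $q_\infty=\hat q$ and (1) holds, then infinitely many individuals dissent, and the auditor learns the state.*

*(c) If $q_\infty=\hat q$, (1) fails, and $\hat q$ is one-way, then a herd forms, and the auditor remains in doubt.*

Part (a) is the confounded learning of SS, where the types' informative actions cancel in the aggregate. The auditor's advantage there is to be expected. In part (b), the chance that anyone's signal affects his action tends to zero, and she learns all the same.

*Proof of (a):* Let $d(q)$ be the $L^1$ distance between the two states' laws of one individual's type and action. It is continuous, as signals are atomless. At a non-cascade belief, a positive mass of types has a signal cutoff in $(\underline z,\bar z)$, where $F^H<F^L$. So $d(q_\infty)>0$. Since $\chi_n\ge d(q_n)^2$, Lemma 3(a) applies. □

*Proof of (b) and (c):* By Lemmas 1(b) and 2, Theorem B.1 applies to the martingale $\langle x_n\rangle$. It yields $\sum G(x_n)=\infty$ in case (b), and $\sum G(x_n)<\infty$ in case (c). By (3), $\delta^s(q_n)\asymp G(x_n)$ in both states, and Lemma 3(b) finishes the proof. □

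With a single rational type, the answer is complete. The belief tends to an end by Theorem 1(a) of SS, and each end has positive chance. So under (N), the auditor learns almost surely if and only if

$$\int_0\frac{x\,dx}{F^H(\underline z+x)}=\int_0\frac{x\,dx}{1-F^H(\bar z-x)}=\infty.$$

The amount of noise plays no role, provided it is positive.

**Corollary** *Assume two states, noise, and a bounded log-concave signal. Assume also that either*

*(i) the signal consists of two or more conditionally independent bounded log-concave signals, or*

*(ii) the $\lambda$-chance of having a threshold in any given interval is at most a constant times its length.*

*Then:*

*(a) Almost surely, no herd forms and the auditor learns the state.*

*(b) Suppose that the first $n$ types are published once, after individual $n$ acts. The chance that every later rational individual takes an action that is optimal for him in the true state tends to one as $n\to\infty$.*

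*(c) If types are never published, or are published as they arrive, the public belief stays in $(\underline q,\bar q)$ forever.*

*Proof:* A log-concave density is bounded. In both cases, the event in (2) requires two independent variables each to lie within $Cx$ of an extreme value, and each does so with chance $O(x)$. So $G(x)=O(x^2)$ at both ends, and Theorem 1 gives (a).

Publication does not affect earlier choices, and it replaces the public belief by the auditor's. Thresholds and signals are bounded, so any belief close enough to the truth starts a cascade on optimal actions. This gives (b). Part (c) is Lemma 1. ◇

### 4.2 The Speed of Hidden Learning

**Theorem 2** *In the setting of Theorem 1, let $\hat q$ be one-way. Almost surely on the event $q_\infty=\hat q$, the number of dissenters $D_n$ and the evidence $-\log\Lambda_n$ are both*

*(a) $o(\sqrt n)$, for every $G$;*

*(b) of exact order $\log n$, if $G(x)\asymp x^2$;*

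*(c) $n^{(k-2)/(2k-2)+o(1)}$, if $G(x)\asymp x^k$ with $k>2$.*

*Proof:* By Lemma 3(b), it suffices to estimate $\sum_{i<n}G(x_i)$. The conditional variances of a bounded martingale are summable. So $\sum G(x_n)^2<\infty$ by Lemma 2, and the Cauchy–Schwarz inequality applied to the tail of the sum gives (a). Parts (b) and (c) follow from Lemma 2 and Corollary B.1. ◇

Thinner tails thus raise the growth exponent. The belief approaches the end more slowly, and this more than makes up for the scarcity of extreme signals.

With unbounded beliefs and one rational type, the public also learns the state, but far more slowly than the auditor.

**Theorem 3** *Assume two states, noise, one rational type with at least one threshold, and unbounded private beliefs. Let $-\log F^L(-y)\sim by^\beta$ as $y\to\infty$, for some $b,\beta>0$. In state $H$, the public log-odds $y_n$ and the auditor's evidence almost surely satisfy*

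$$y_n\sim\Big(\frac{\log n}{2b}\Big)^{1/\beta}\qquad\text{and}\qquad-\log\Lambda_n=n^{1/2+o(1)}.$$

*Proof:* By Theorem 1(b) of SS, $x_n=1-q_n\to0$. Let $\theta$ be the highest threshold, and measure dissent from the action taken above it. Put $\gamma_n=\delta^L(q_n)=F^L(\theta-y_n)$. Then $\delta^H(q_n)\le e^{\theta-y_n}\gamma_n=o(\gamma_n)$.

By (4), for small $x_n$ every action moves the belief by at most $Cx_n\gamma_n$, and the conforming action moves it by at least $cx_n\gamma_n$. Also, $y_n=\log(1/x_n)+o(1)$. So Theorem B.2 gives $\gamma_n=n^{-1/2+o(1)}$, and the formula for $y_n$ follows.

It remains to show that $-\log\Lambda_n\asymp\sum_{i<n}\gamma_i$. For large $n$, a conformist adds at most $-\log(1-\gamma_n)\le2\gamma_n$ to the evidence, and nobody else adds to it. This is the upper bound.

For the lower bound, let $\alpha_n$ be the conditional mean of $(\Lambda_{n+1}/\Lambda_n)^{1/2}$ in state $H$. It equals one minus half the squared Hellinger distance between the two laws of the next observation. Keeping only the event of dissent, we get for large $n$

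$$\alpha_n\le1-\tfrac\kappa2\Big(\sqrt{\delta^L(q_n)}-\sqrt{\delta^H(q_n)}\Big)^2\le1-\kappa\gamma_n/4 .$$

The nonnegative martingale $\Lambda_n^{1/2}/\prod_{i<n}\alpha_i$ is bounded on almost every path. Hence $-\log\Lambda_n\ge\frac\kappa2\sum_{i<n}\gamma_i-O(1)$. ◇

The unbounded example of SS has $\beta=1$, and Gaussian signals have $\beta=2$. Without noise, the auditor knows only what the public knows. Her evidence from Gaussian signals then has order $\sqrt{\log n}$, by Hann-Caruthers, Martynov, and Tamuz (2018). Any positive amount of noise raises it to $n^{1/2+o(1)}$.

## 5. MANY STATES

### 5.1 Regular Limit Beliefs

Now let there be $S$ states, a full-support prior, finitely many rational types, and noise. Identify a signal with the posterior $p$ that it induces from the uniform prior. Its law in state $s$ is $Sp_s\,\mu(dp)$, where $\mu$ has mean $\mathbf 1/S$.

Call the signal *round* if $\mu$ has a density that is bounded above and away from zero on a convex body $B$, and zero elsewhere. Here $B$ has dimension $S-1$, lies in the interior of the simplex, and has a $C^2$ boundary with positive curvature. The density does not vanish at the edge, so this is a many-state analogue of the hypothesis under which SS obtain herds.

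Let $h(\nu)=\max_{p\in B}\nu\cdot p$, and write $\circ$ for the coordinatewise product. At public belief $q$, some signal makes type $t$ strictly prefer $m$ to $a$ if and only if $h(q\circ[u_t(m)-u_t(a)])>0$.

A cascade belief $\hat q$, with actions $a(t)$, is *regular* if:

- **(R1)** We have $h(\hat q\circ[u_t(m)-u_t(a(t))])<0$ for all pairs $(t,m)$ with $m\ne a(t)$, except one. For that pair, the payoff difference $w$ satisfies $\hat q\circ w\neq0$ and $h(\hat q\circ w)=0$.
- **(R2)** The signal $\hat p$ that attains this last maximum satisfies $\sum_s\hat q_sw_s\hat p_s^2\ne0$.
- **(R3)** The coordinates of $\hat p$ are distinct.

By (R1), exactly one kind of dissent is about to appear. By (R2), it moves the belief transversally to the boundary of the cascade set. By (R3), its frequency differs across all states.

**Theorem 4** *Assume $S\ge3$ states, finitely many rational types, noise, and a round signal. Let $\mathcal E$ be the event that no $q_n$ is a cascade belief and $q_\infty$ is regular.*

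*(a) As the prior tends to a regular belief through non-cascade beliefs, $\Pr(\mathcal E)\to1$.*

*(b) If $S=3$, then almost surely on $\mathcal E$, a herd forms and the auditor remains in doubt.*

*(c) If $S\ge4$, then almost surely on $\mathcal E$, infinitely many individuals dissent and the auditor learns the state. Both $D_n$ and her evidence against each false state have order $\log n$ if $S=4$, and are $n^{(S-4)/(2S-4)+o(1)}$ if $S>4$.*

The proof is in Appendix C. SS (§6.1) leave open the extension of their Theorem 5(a) to many states. For round signals with noise, Theorem 4 shows that regular parts of the cascade boundary do attract beliefs. The conclusion that a herd follows holds for three states, and fails for four or more.

### 5.2 A Model Solved Globally

In the next model, $\mathcal E$ has probability one.

**Theorem 5** *Let $S\ge2$, and let $\mu$ be uniform on the ball in the simplex with center $\mathbf 1/S$ and radius $r\le1/(2S)$. Assume noise, two actions, and one rational type, whose payoff differences $w_s=u^s(2)-u^s(1)$ are nonzero. Let the prior be a full-support non-cascade belief for which the numbers $q_{0,s}w_s$ are distinct. Almost surely:*

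*(a) No cascade starts in finite time, and the limit public belief leaves the optimal action uncertain.*

*(b) If $S\le3$, a herd forms and the auditor remains in doubt.*

*(c) If $S\ge4$, no herd forms and the auditor learns the state.*

The proof is also in Appendix C.

## 6. CONCLUSION AND EXTENSIONS

### 6.1 Opposed Preferences in Place of Noise

Rational types can hide one another's dissent. Take the highway model of SS, with two actions, two opposed types, and no crazy types. Let the signal be as in case (i) of the Corollary, and let the two thresholds differ by less than $\bar z-\underline z$. Then almost surely no herd forms, and an auditor who knows each driver's destination learns the state.

To see this, note that the non-cascade beliefs form one interval, which $q_n$ never leaves by Lemma 1(a). At either end the two types cascade on opposite actions. So the denominator of (4) is bounded below nearby, and the first bound of Lemma 2 holds. As $G(x)=O(x^2)$, we have $x_{n+1}\ge x_n/2$ for small $x_n$. The proofs of Theorem 1(a) and (b) need nothing more.

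### 6.2 Imperfect Audits and Other Limits

The auditor need not see every type. If each is disclosed to her independently with chance $\pi>0$, the lower bounds on $\chi_n$ shrink by a constant factor, and Theorem 1 stands.

But the accuracy of her information matters. Suppose that she sees only a label from a finite set, and that every type receives every label with chance at least $\eta>0$. Every pair of label and action then has chance bounded below, so $\chi_n=O(G(x_n)^2)$. At a one-way end this is summable, and she remains in doubt.

Our results are asymptotic for a fixed amount of noise. With little noise, the evidence may take very long to accumulate. We have not settled ends with offsetting dissents and a finite integral, nor irregular limits with many states. If (N) fails, a cascade may start in finite time, which stops the auditor's learning too.

### 6.3 Links to the Literature

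Learning from bounded signals is known to improve if some individuals act without the history, as in Sgroi (2002), Acemoglu, Dahleh, Lobel, and Ozdaglar (2011), and Peres, Rácz, Sly, and Stuhl (2020). It is complete if tastes are dispersed enough to eliminate cascade beliefs, as in Goeree, Palfrey, and Rogers (2006). Here every rational individual best responds to the whole action history, the cascade beliefs remain, and the noise carries no information.

Vives (1993) shows that noise slows public learning, and Le, Subramanian, and Berry (2017) study its effect on cascades. Liu and Rahimian (2025) speed up public learning from Gaussian signals by signal-dependent randomization. Zhao (2026) characterizes the garblings under which agents with unbounded beliefs learn. His comparison of erased and randomized records turns on the same contrast between first-order and second-order information that we use. These papers concern what is learned from the noisy record itself.

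Huang (2024) identifies perpetual disagreement as the way to learn whether signals are informative at all. Rosenberg and Vieille (2019) give a different integral test, for a finite expected number of mistakes with unbounded beliefs and no noise. Public learning with many states is studied by Arieli and Mueller-Frank (2021), Kartik, Lee, Liu, and Rappoport (2024), and Chen (2026). Chen shows that, without noise, a cascade region with nonempty interior need not attract generic priors.

On the mathematical side, Lemma 3(a) is an elementary case of the Kabanov–Liptser–Shiryaev (1977) criterion. Theorem B.1 is a discrete counterpart of zero-one laws for integrals of diffusions (see Mijatović and Urusov (2012)), and its last step is the argument behind Jeulin's (1980) lemma. The exponent $1/2$ in Section 4.2 parallels the square-root law for covert communication of Bash, Goeckel, and Towsley (2013). Their sender chooses a rate low enough to escape detection. Here the rate arises in equilibrium.

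## APPENDICES

## A. THE AUDITOR'S LIKELIHOOD RATIO

We use two standard facts (Williams (1991), §§12.13–12.15). Each holds almost surely.

**(M1)** A square-integrable martingale converges if the sum of its conditional variances is finite. Otherwise it is of smaller order than the partial sums of those variances.

**(M2)** Given an adapted sequence of events, only finitely many occur if their conditional chances are summable. Otherwise their count is asymptotic to the partial sums of those chances.

**Proof of Lemma 3.** Let $R=\Lambda_{n+1}/\Lambda_n$. It has conditional mean one, and lies in a fixed interval $[1/K,K]$. On that interval, $R-1-\log R$ and $(\log R)^2$ are both within constant factors of $(R-1)^2$. So $-\log R$ has conditional mean between $c\chi_n$ and $C\chi_n$, and conditional variance at most $C\chi_n$. Part (a) follows from (M1).

For (b), the Cauchy–Schwarz inequality on the event of dissent gives

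$$\chi_n\ge\kappa\,(\delta^{s'}-\delta^s)^2/\delta^s .$$

In state $s$, the law of the next observation is within $L^1$ distance $2\kappa\delta^s$ of the law under which nobody dissents, and likewise in state $s'$. The latter law is the same in both states. Since $|R-1|\le K$ and $\delta^{s'}\le K\delta^s$,

$$\chi_n\le2K\kappa\,(\delta^s+\delta^{s'})\le C\delta^s .$$

Thus $\chi_n\asymp\delta^s(q_n)$. Now apply (a) and (M2). ◇

## B. SUMS ALONG A VANISHING MARTINGALE

Here $E_n$ refers to an arbitrary filtration, and $\Delta_n=x_{n+1}-x_n$.

**Theorem B.1** *Let $\langle x_n\rangle$ be a martingale in a bounded interval $(0,\bar x)$, and let $G:(0,\bar x)\to(0,1]$ be nondecreasing. Fix $r_0\in(0,\bar x)$, and suppose that $|\Delta_n|\le CG(x_n)$ whenever $x_n\le r_0$.*

*(a) Assume (1), and that for some $\varepsilon>0$, $x_{n+1}\ge\varepsilon x_n$ whenever $x_n\le r_0$. Then $\sum G(x_n)=\infty$ almost surely on $\{x_n\to0\}$.*

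*(b) Assume that (1) fails, and that $E_n\Delta_n^2\ge cG(x_n)^2$ whenever $x_n\le r_0$. Then $\sum G(x_n)<\infty$ almost surely on $\{x_n\to0\}$.*

*Proof of (a):* We may take $\varepsilon\le1/2$. Put $r_j=r_0\varepsilon^j$ and $\omega_j=r_j^2/G(r_{j-1})$. The integral of $x/G(x)$ over $[r_{j-1},r_{j-2}]$ is at most $\varepsilon^{-4}\omega_j$. Hence $\sum\omega_j=\infty$.

If the claim is false, then for some $n_0$, $j_0\ge1$ and $K$, the event

$$A=\Big\{x_n\to0,\quad x_{n_0}>r_{j_0},\quad x_n\le r_0\ \text{for all } n\ge n_0,\quad \textstyle\sum_n G(x_n)\le K\Big\}$$

has chance $\pi>0$. For $j\ge j_0$, let $\sigma_j$ be the first $n\ge n_0$ with $x_n\le r_j$. Let $\tau_j$ be the first $n\ge\sigma_j$ with $x_n\notin(r_{j+2},r_{j-1})$. On $A$, both times are finite and $x_{\sigma_j}\in(r_{j+1},r_j]$. Therefore

$$|x_{\tau_j}-x_{\sigma_j}|\ge\varepsilon r_j/2\qquad\text{on } A.$$

Let $Y_j=\sum_{\sigma_j\le n<\tau_j}G(x_n)$. Given $\eta>0$, let $N_j$ be the sum of $\Delta_n$ over those $n$ for which

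$$\sigma_j\le n<\tau_j\qquad\text{and}\qquad\textstyle\sum_{i=\sigma_j}^nG(x_i)\le\eta\omega_j .$$

Both conditions are known at time $n$. By orthogonality of martingale increments,

$$EN_j^2\le C^2G(r_{j-1})\,\eta\omega_j=C^2\eta r_j^2 .$$

On $A\cap\{Y_j\le\eta\omega_j\}$, we have $N_j=x_{\tau_j}-x_{\sigma_j}$. By Chebyshev's inequality, this event has chance at most $4C^2\eta/\varepsilon^2$. Choose $\eta$ to make this bound $\pi/2$. Then $E[Y_j1_A]\ge\eta\omega_j\pi/2$ for every $j\ge j_0$, so $\sum_jE[Y_j1_A]=\infty$.

But each $x_n$ lies in at most three of the intervals $(r_{j+2},r_{j-1})$. So $\sum_jY_j\le3K$ on $A$, a contradiction. □

*Proof of (b):* Define

$$W(x)=\int_0^{\bar x}\frac{\min(x,u)}{G(u)}\,du .$$

This function is positive, bounded and concave, with $W'(x)=\int_x^{\bar x}du/G(u)$. Write $\Delta^-$ for the negative part of $\Delta$. Since $1/G(u)\ge1/G(x)$ for $u\le x$,

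$$W(x+\Delta)\le W(x)+W'(x)\Delta-\frac{(\Delta^-)^2}{2G(x)} .$$

When $x_n\le r_0$, the martingale property gives

$$E_n\Delta_n^-=\tfrac12E_n|\Delta_n|\ge\frac{E_n\Delta_n^2}{2CG(x_n)}\ge\frac{c}{2C}\,G(x_n).$$

By Jensen's inequality, $E_nW(x_{n+1})\le W(x_n)-c'G(x_n)1_{\{x_n\le r_0\}}$ for some $c'>0$. Summing over $n$ shows that $\sum G(x_n)1_{\{x_n\le r_0\}}$ has finite mean. □

For rates we allow a small drift, as is needed with many states.

**Theorem B.2** *Let $x_n,\gamma_n$ be adapted, and let $A_n$ be adapted events. On $A_n$, suppose that $x_n,\gamma_n>0$ and*

$$|\Delta_n|\le Cx_n\gamma_n,\qquad E_n\Delta_n^2\ge c\,x_n^2\gamma_n^2,\qquad|E_n\Delta_n|\le Cx_n^2\gamma_n^2. \tag{5}$$

*Fix $b,\beta>0$. Consider the event that $A_n$ eventually always holds, $x_n\to0$, and $\log(1/\gamma_n)\sim b\,[\log(1/x_n)]^\beta$. Almost surely on this event,*

$$\gamma_n=n^{-1/2+o(1)}\qquad\text{and}\qquad\textstyle\sum_{i<n}\gamma_i^2\asymp\log(1/x_n).$$

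*Proof:* On this event $\gamma_n\to0$, so we may add the requirement $C\gamma_n\le1/2$ to $A_n$. Let $\eta_n=\Delta_n/x_n$ on $A_n$, and $\eta_n=0$ elsewhere. Put $v_n=E_n\eta_n^2$ and $V_n=\sum_{i<n}v_i$. On our event, $v_n\asymp\gamma_n^2$ and $E_n\eta_n=o(v_n)$. By Taylor's theorem,

$$E_n\log(1+\eta_n)=-(\tfrac12+o(1))\,v_n,\qquad E_n[\log(1+\eta_n)]^2\le4v_n .$$

If $V_\infty$ were finite, then $\log x_n$ would have a finite limit by (M1). So $V_\infty=\infty$, and (M1) gives $\log(1/x_n)\sim V_n/2$. This proves the second claim.

It also gives $\log(1/v_n)\sim b'V_n^\beta$, where $b'=2^{1-\beta}b$. So for any $\varepsilon\in(0,b')$ and all large $i$,

$$v_i\,e^{(b'-\varepsilon)V_i^\beta}\le1\le v_i\,e^{(b'+\varepsilon)V_i^\beta}.$$

Sum the right inequality over large $i<n$. Sum the left one over those $i<n$ with $V_i\ge V_n-2$, whose $v_i$ total at least one. For large $n$, this yields

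$$e^{(b'-\varepsilon)(V_n-2)^\beta}\le n\le O(1)+V_n\,e^{(b'+\varepsilon)V_n^\beta}.$$

Hence $\log n\sim b'V_n^\beta\sim\log(1/v_n)\sim2\log(1/\gamma_n)$. ◇

**Corollary B.1** *Take $\gamma_n=x_n^{k-1}$ on $A_n$, with $k>1$. Almost surely on the event that $A_n$ eventually always holds and $x_n\to0$, the sum $\sum_{i<n}x_i^k1_{A_i}$ is bounded if $k<2$, has order $\log n$ if $k=2$, and is $n^{(k-2)/(2k-2)+o(1)}$ if $k>2$.*

*Proof:* Theorem B.2 gives $x_n^k=n^{-k/(2k-2)+o(1)}$, which settles $k\ne2$. If $k=2$, then $x_i^k=\gamma_i^2$, and the sum has order $\log(1/x_n)\sim\frac12\log n$. ◇

## C. OMITTED PROOFS

**Proof of Theorem 4.** We use two standard properties of a $C^2$ convex body with positive curvature (Schneider (2014), §§2.5 and 3.2). First, $h$ is $C^2$ at every nonconstant vector, and its gradient there is the unique maximizer in $B$. Second, at every boundary point, $B$ lies between two tangent balls of fixed radii. Since $B$ has dimension $S-1$, its caps of small height $\eta$ thus have volume $\asymp\eta^{S/2}$, uniformly in direction.

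*Local estimates.* Fix a regular $\hat q$, with exceptional pair $(t^*,m^*)$. Put $x(q)=h(q\circ w)$ and $k=S/2$. By (R1), $\hat q\circ w$ is nonconstant, so $x$ is $C^2$ near $\hat q$. Let $\mathcal N$ be a small closed ball around $\hat q$.

In $\mathcal N$, the only dissent is by type $t^*$ to action $m^*$, on the cap $\{p\in B:(q\circ w)\cdot p>0\}$. So $q\in\mathcal N$ is a cascade belief if and only if $x(q)\le0$. If $x(q)>0$, the cap has $\mu$-measure $g(q)\asymp x(q)^k$, and its $\mu$-barycenter $\bar p$ tends to $\hat p$ as $q\to\hat q$. Moreover,

$$\delta^s(q)=\lambda(t^*)\,S\,g(q)\,\bar p_s . \tag{6}$$

Only the actions $m=m^*$ and $m=a(t^*)$ move the public belief. They change its coordinate $s$ by, respectively,

$$\pm\,\frac{\kappa\lambda(t^*)S\,g(q)}{\psi(m|q)}\;q_s\,(\bar p_s-q\cdot\bar p).$$

So $|q_{n+1}-q_n|\le Cx(q_n)^k$. As $q\to\hat q$, the derivative of $x$ in the direction with coordinates $q_s(\bar p_s-q\cdot\bar p)$ tends to

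$$\sum_sw_s\hat p_s\,\hat q_s(\hat p_s-\hat q\cdot\hat p)=\sum_s\hat q_sw_s\hat p_s^2\ne0 .$$

Put $x_n=x(q_n)$. By Taylor's theorem and the martingale property of $q_n$, the bounds (5) hold with $\gamma_n=x_n^{k-1}$ on $A_n=\{q_n\in\mathcal N,\ x_n>0\}$, once $\mathcal N$ is small enough. By (6) and (R3), we may also keep each ratio $\delta^{s'}/\delta^s$ with $s'\neq s$ away from 1 on $\mathcal N$.

*Parts (b) and (c).* The interiors of countably many such balls cover the regular beliefs. On $\mathcal E$, the process eventually stays in one of them, with $x_n>0$ and $x_n\to0$. Apply Corollary B.1 with $k=S/2$, and then Lemma 3(b) to each false state.

*Part (a).* Shrink $\mathcal N$ so that all its points with $x=0$ are regular, and so that $|\Delta_n|\le x_n/2$ on $A_n$. We have $\sqrt{1+\eta}\le1+\eta/2-\eta^2/16$ for $|\eta|\le1/2$. So on $A_n$, for small enough $\mathcal N$, (5) gives

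$$E_n\sqrt{x_{n+1}}-\sqrt{x_n}\le\big(Cx_n^{-1/2}-c\,x_n^{-3/2}\big)x_n^{2k}\le-x_n^{2k}.$$

Let $T$ be the exit time from $\mathcal N$. Starting from $x_0>0$, we have $x_n>0$ up to $T$, and

$$E\sum_{n<T}|q_{n+1}-q_n|^2\le C\,E\sum_{n<T}x_n^{2k}\le C\sqrt{x_0}.$$

By Doob's maximal inequality, $\Pr(T<\infty)\to0$ as $q_0\to\hat q$. On $\{T=\infty\}$, almost surely $\sum x_n^{2k}<\infty$. So $x_n\to0$ through positive values, and $\mathcal E$ occurs. ◇

**Proof of Theorem 5.** If $S=2$, the density of $z$ in state $H$ is proportional to $p_H^2(1-p_H)$ on its support. This is log-concave in $z$, and positive at the edges. So $G(x)\asymp x$, and Lemma 1, Theorem 1(c) and the remark after Theorem 1 give the result. For $S\ge3$, we prove (a) and show that $\mathcal E$ has probability one. Theorem 4 then gives (b) and (c).

*Step 1: No cascade starts.* At a non-cascade belief $q$, write $q\circ w=\alpha(e-d\mathbf 1)$, where $\alpha>0$ and $e$ is a unit vector orthogonal to $\mathbf 1$. The rational type takes action 1 when $e\cdot p<d$, and $|d|<r$.

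Under $\mu$, the variable $e\cdot p$ has a symmetric unimodal density on $[-r,r]$. So its mean, given $e\cdot p<d$, is negative and at least the midpoint $(d-r)/2$. By rotational symmetry, the mean of $p$ on this event differs from $\mathbf 1/S$ only in the direction $e$. Allowing for the crazy type, the chance of action 1 in state $s$ is therefore proportional to $1-S\varepsilon e_s$, for some $0<\varepsilon\le(r-d)/2$. After action 1, the belief is

$$q_s'=q_s\,\frac{1-S\varepsilon e_s}{1-S\varepsilon\,q\cdot e}. \tag{7}$$

Consider the two signals $\mathbf 1/S\pm re$. Their inner products with $q'\circ w$ are positive multiples of

$$\sum_s(e_s-d)(1-S\varepsilon e_s)\big(\tfrac1S\pm re_s\big)=\pm r-d-\varepsilon(1\pm\xi),\qquad\xi=Sr\Big(\sum_se_s^3-d\Big).$$

Here $|\xi|\le(1+r)/2<1$. So the expression is positive for the upper sign, and negative for the lower. Thus $q'$ is not a cascade belief. Action 2 is symmetric, with $(-e,-d)$ in place of $(e,d)$.

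*Step 2: The limit satisfies (R1) and (R2).* At a non-cascade belief, $q\circ w$ has coordinates of both signs. So $e$ is nonconstant on the support of $q$, and (7) moves the belief. The conditional variance of the step is thus positive and continuous on the open set of non-cascade beliefs. These variances are summable along the path, so $\hat q=q_\infty$ is a cascade belief.

Put $\nu=\hat q\circ w$, which is nonzero. As $\hat q$ is a limit of non-cascade beliefs, we have $h(\nu)=0$, after relabeling the actions if necessary. This is (R1). It implies that $\nu$ has coordinates of both signs, which proves (a).

We may now write $\nu=\alpha(e-r\mathbf 1)$ and $\hat p=\mathbf 1/S+re$. Then $\hat p_s=1/S+r^2+r\nu_s/\alpha$. Since $\nu\cdot\hat p=0$,

$$\sum_s\nu_s\hat p_s^2=\frac r\alpha\sum_s\nu_s^2\,\hat p_s>0,$$

which is (R2).

*Step 3: The limit satisfies (R3).* By the formula for $\hat p_s$, it suffices to show that the $\nu_s$ are distinct. Fix $s\ne s'$, and consider the martingale $Z_n=q_{n,s}w_s-q_{n,s'}w_{s'}$. By assumption, $Z_0\ne0$. By (7), action 1 multiplies $Z_n$ by

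$$\frac{1-S\varepsilon(e_s+e_{s'}-d)}{1-S\varepsilon\,q\cdot e},$$

and action 2 acts symmetrically. This factor is $1+O(\varepsilon)$. It is positive, because $S\varepsilon<1/2$ and $|e_s+e_{s'}-d|\le\sqrt2+r<2$.

At the limit, $e$ is nonconstant on the support of $\hat q$. So by (7), eventually $\varepsilon\le C|q'-q|$ for both actions, with $C$ depending on the path. The bounded martingale differences $\eta_n=Z_{n+1}/Z_n-1$ therefore satisfy $\sum E_n\eta_n^2<\infty$ and $\sum\eta_n^2<\infty$ almost surely. By (M1), $\sum\eta_n$ converges. Hence $Z_\infty=Z_0\prod(1+\eta_n)\ne0$. ◇
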